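\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\NC}{\mathrm{NC}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{Interaction Tensor SHAP by Random Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives a short proof of the theorem of Hasegawa and Okada that the
Shapley--Taylor Interaction Index (STII) is computable in $\NC^2$ when the model
and the background distribution are Tensor Trains (TTs). We generate the random
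ordering that defines STII by inserting the features one at a time. The position
of the first member of the target set is then a Markov chain, so each interaction
component is a row sum of one product of block-bidiagonal matrices. The proof
uses no formula for coalition weights, no weight tensor, no induction on the
interaction order, and no interpolation or quadrature. It applies to Boolean
circuits with exact rational input, and the order may be part of the input. We
also reprove the two accompanying results. The TT representation of the STII
weight tensor is the scalar case of our identity, and \#P-hardness for general
tensor networks follows by counting perfect matchings.
\end{abstract}

\section{Introduction}

Many quantities in cooperative game theory and explainable machine learning are
averages over all orderings of a finite set. The Shapley value averages first
differences of a set function in this way. The Shapley--Taylor Interaction Index
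(STII) averages differences of order $k$ \cite{stii}. Evaluated as defined, both
take at least exponential time.

The situation changes when the set function has a compact description. A Tensor
Train (TT) describes a function of many variables as a product of matrices, one
for each variable \cite{oseledets}. Marzouk, Bassan, and Katz proved that the
Shapley values of a TT model under a TT distribution are computable in $\NC^2$,
and that the problem is \#P-hard for general tensor networks (TNs)
\cite{marzouk}. Hasegawa and Okada extended these statements to STII of every
fixed order, under the name Interaction Tensor SHAP (IT-SHAP) \cite{itshap}. The
$\NC^2$ bound is their main theorem.

Their argument converts the average over orderings into a weighted sum over
coalitions, and then studies the tensor of weights. The aim of this paper is to
show that the conversion is unnecessary. A TT reads the features in the order
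$1,2,\ldots,n$, and a uniformly random ordering can be built in that same order.
Start with the target set $S$ and insert each remaining feature into a random
slot. If there are $\ell$ slots and the first member of $S$ stands in position
$c$, the new feature lands ahead of $S$ with probability $c/\ell$. Multiplying
the TT cores by $c/\ell$ and $1-c/\ell$ turns the definition of STII into a single
matrix product.

This proves the main theorem of \cite{itshap} with one family of circuits for all
interaction orders. We also prove the other two contributions of that paper: the
TT representation of the weight tensor and hardness for general TNs. No result
about Shapley values or interaction indices is assumed.

\section{Related Work}

STII was introduced by Sundararajan, Dhamdhere, and Agarwal \cite{stii}. They
defined it by random orderings and derived two further expressions: a sum over
coalitions with binomial weights, and an integral that generalizes Owen's formula
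for the Shapley value \cite{owen}. Exact methods for tensor models start from
expressions of these two kinds.

One group of methods encodes the coalition weights in a network that counts
features. This is done for Shapley values and semivalues in
\cite{ballester,marzouk,datamodels}. Hasegawa and Okada take the weight tensor of
\cite{marzouk} as the base of an induction on the order \cite{itshap}. Kim and
Lee treat the Faithful Shapley index with two counters, and describe a
one-counter construction for STII, which they credit to Hasegawa and Okada
\cite{ttfsi}.

A second group passes through a polynomial in an auxiliary variable. Heidari, Li,
and Rabusseau recover its coefficients by interpolation and then apply the
weights \cite{tnshap}. Kim, Kang, Choi, and Lee store the coefficients for tree
ensembles and apply a table of weights afterwards \cite{retry}. Quadrature is
used instead for trees \cite{quadtree}, and for product games with an extension
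to TNs \cite{quadrashap}.

Our ingredients have clear precedents. Generating a permutation by insertion is
folklore, and the Markov chain below is a P\'olya urn \cite{polya}. For $k=1$ and
scalar cores, its recurrence is that of the \textsc{Extend} routine of TreeSHAP
\cite{treeshap}. Combining the cores of the model and the distribution, and
multiplying along a balanced tree, are both taken from \cite{marzouk}. That a
discrete difference changes only one core is observed in \cite{itshap}. The
contribution here is to use insertion to go from the definition of STII, at every
order, directly to the matrix product.

\section{Preliminaries}

This section fixes the definitions and the model of computation.

\subsection{Notation}
\label{sec:notation}

There are $n$ features and $n_{\mathrm{out}}$ outputs. We write
$[n]=\{1,\ldots,n\}$, $S^c=[n]\setminus S$, and
$\mathcal S_k=\{S\subseteq[n]:|S|\le k\}$. The Kronecker product is $\otimes$, and
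$\bC[c,c']$ is the $(c,c')$ block of a block matrix $\bC$.

A function is in $\NC^2$ if logspace-uniform Boolean circuits of bounded fan-in,
polynomial size, and depth $O(\log^2L)$ compute it on inputs of length $L$.
Rational inputs and outputs are fractions of binary integers, not necessarily in
lowest terms.

We use the standard fact that \emph{the product of a list of integer matrices is
computable in $\NC^2$} \cite{cook}. The reason is that two integers can be
multiplied, and a list of integers added, in logarithmic depth. Hence so can two
matrices be multiplied, and a balanced binary tree of such products has
logarithmically many levels. All numbers have polynomial length, since a product
of $m$ matrices with dimensions at most $d$ and entries bounded by $2^b$ has
entries bounded by $(d2^b)^m$.

\subsection{Value Functions and Discrete Derivatives}

A value function is a map $F:2^{[n]}\to\mathbb R^{1\times n_{\mathrm{out}}}$. Its
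discrete derivative along $S$ at $T\subseteq S^c$ is
\[
\delta_SF(T)=\sum_{W\subseteq S}(-1)^{|S|-|W|}F(T\cup W).
\]
Let $\mathbb D=\mathbb D_1\times\cdots\times\mathbb D_n$ be a finite domain. A
model $M:\mathbb D\to\mathbb R^{1\times n_{\mathrm{out}}}$, a distribution $P$ on
$\mathbb D$, and an instance $\bx\in\mathbb D$ determine the value function
\[
F_{\bx}(T)=\sum_{\bz\in\mathbb D}P(\bz)\,M(\bx_T,\bz_{T^c}).
\]

\subsection{Shapley--Taylor Interaction Index}

Let $\pi$ be a uniformly random ordering of $[n]$, and let $\pi_S$ be the set of
features that precede every member of $S$. For $k\ge1$ and $S\in\mathcal S_k$,
\begin{equation}
\label{eq:stii}
I^k_S(F)=
\begin{cases}
\delta_SF(\varnothing), & |S|<k,\\[2pt]
\mathbb E_\pi\bigl[\delta_SF(\pi_S)\bigr], & |S|=k.
\end{cases}
\end{equation}
The interaction components of IT-SHAP are the vectors $I^k_S(F_{\bx})$.

\subsection{Tensor Representations}

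A TN is a list of explicitly given tensors in which some pairs of indices are
identified and summed over. It represents a function of the remaining indices.
The TT is the case of a chain: $M$ and $P$ are in \emph{TT form} if
\[
M(\bz)=\bM_1(z_1)\cdots\bM_n(z_n),
\qquad
P(\bz)=\bP_1(z_1)\cdots\bP_n(z_n)
\]
for explicitly given matrices $\bM_i(a)$ and $\bP_i(a)$, $a\in\mathbb D_i$. These
matrices form the \emph{cores}, and their inner dimensions are the \emph{ranks}.
Likewise, a value function is in TT form if
\begin{equation}
\label{eq:tt}
F(T)=\bV_1\cdots\bV_n,
\qquad
\bV_i=
\begin{cases}
\bB_i, & i\in T,\\
\bA_i, & i\notin T,
\end{cases}
\end{equation}
for given matrices $\bA_i$ and $\bB_i$.

\section{Problem Formulation}

\subsection{Objective}

We wish to evaluate \eqref{eq:stii} exactly from the cores.
Theorem~\ref{thm:insertion} writes it as a matrix product, and the main result,
Theorem~\ref{thm:main}, follows from that identity. Lemmas~\ref{lem:hard}
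and~\ref{lem:weight} recover the other results of \cite{itshap} and play no part
in the main proof. Complete proofs are in the Appendix.

\subsection{Tensor Formulation of STII}

Let $F$ be as in \eqref{eq:tt}, let $S\in\mathcal S_k$, and put
$\ell_i=|S\cup[i]|$. Define block matrices $\bC_1,\ldots,\bC_n$, with block rows
and columns indexed by $0,\ldots,n$, by
\begin{equation}
\label{eq:cores}
\begin{aligned}
i\in S:&\quad \bC_i[c,c]=\bB_i-\bA_i,\\
i\notin S:&\quad \bC_i[c,c]=\Bigl(1-\frac{c}{\ell_i}\Bigr)\bA_i,
\qquad \bC_i[c,c+1]=\frac{c}{\ell_i}\,\bB_i,
\end{aligned}
\end{equation}
whenever the indices are in range. All other blocks are zero.

\begin{theorem}[Insertion Representation]
\label{thm:insertion}
Let $c_0=0$ if $|S|<k$, and $c_0=1$ if $|S|=k$. Then
\begin{equation}
\label{eq:insertion}
I^k_S(F)=\sum_{c=0}^{n}(\bC_1\cdots\bC_n)[c_0,c].
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
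For $|S|=k$, the index $c$ is the position of the first member of $S$ as the
other features are inserted. Each block is a transition probability times the
corresponding factor of $\delta_SF(\pi_S)$. For $|S|<k$, the index stays at $0$.
See Appendix~\ref{app:insertion}.
\end{proof}

For example, with $n=3$, $k=2$, and $S=\{1,3\}$, the identity reads
\[
I^2_{\{1,3\}}(F)
=(\bB_1-\bA_1)\bigl(\tfrac23\bA_2+\tfrac13\bB_2\bigr)(\bB_3-\bA_3).
\]
Feature $2$ has three slots, and one of them is ahead of $S$.

\subsection{Computational Complexity and Scalability}

\subsubsection{General TN Structure}

Without a restriction on the network, a single component is already hard to
compute.

\begin{lemma}[Hardness for General TNs]
\label{lem:hard}
For every fixed $k\ge1$, computing $I^k_S(F_{\bx})$ from $S$, $\bx$, and TNs for
$M$ and $P$ is $\#\mathrm P$-hard. This holds even when $|S|=k$ and $P$ is a point
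mass.
\end{lemma}

\subsubsection{TT Structure}

Identify $\tau\in\{0,1\}^n$ with the coalition $\{i:\tau_i=1\}$. Since STII is
linear in $F$, there are unique scalars $\widetilde{\mathcal W}^{(k)}_{S,\tau}$
such that
\[
I^k_S(F)=\sum_{\tau}\widetilde{\mathcal W}^{(k)}_{S,\tau}\,F(\tau)
\qquad\text{for all }F.
\]
They form the Modified Weighted Coalitional Tensor of \cite{itshap}. Its TT
representation is Theorem~\ref{thm:insertion} with $1\times1$ blocks.

\begin{lemma}[TT Form of the Weight Tensor]
\label{lem:weight}
For each $S\in\mathcal S_k$, the tensor
$\tau\mapsto\widetilde{\mathcal W}^{(k)}_{S,\tau}$ has an exact TT representation
with ranks at most $n+1$. The whole tensor, with $S$ as its first mode, has one
with ranks at most $(n+1)|\mathcal S_k|$.
\end{lemma}

We now state the main theorem. It covers both forms of the hypothesis that appear
in \cite{itshap}.

\begin{theorem}[$\NC^2$ Computability]
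\label{thm:main}
Let $F$ be given in one of two ways, with rational cores:
\begin{enumerate}
\item[(a)] as $F_{\bx}$, by an instance $\bx$ and TT forms of $M$ and $P$;
\item[(b)] directly in the TT form \eqref{eq:tt}.
\end{enumerate}
Given also $k\ge1$ and $S\in\mathcal S_k$, the component $I^k_S(F)$ can be computed
exactly in $\NC^2$. For fixed $k$, so can the list of all components.
\end{theorem}

\begin{proof}[Proof sketch]
Kronecker products of the cores turn (a) into (b). It remains to multiply the
matrices in \eqref{eq:insertion}. See Appendix~\ref{app:main}.
\end{proof}

In particular, the depth is $O(\log^2n)$ when the input length is polynomial
in $n$. The same algorithm handles real cores if arithmetic has unit cost.

\subsubsection{Number of Processors}

Suppose that the matrices $\bA_i$ and $\bB_i$ have been formed and have dimensions
at most $r$. One component takes $n-1$ products of matrices of dimension at most
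$(n+1)r$, so $O(n^4r^3)$ arithmetic processors suffice. For fixed $k$, all
components take $O(n^{k+4}r^3)$. A single processor can evaluate
\eqref{eq:insertion} from left to right in $O(n^2r^2)$ arithmetic operations,
because the factors are block-bidiagonal.

\section{Discussion}

The argument of \cite{itshap} has four stages before the final matrix product. It
derives the coalition weights, imports the first-order weight TT from
\cite{marzouk}, raises the order by induction using difference operators, and
contracts the result with the value tensor. Theorem~\ref{thm:insertion} replaces
all four, including the imported first-order case.

The other methods of Section~2 can be adapted to give shorter proofs than that
one. Each still has two parts: a formula for STII in terms of coalition sizes or
an integral, and a procedure that evaluates the formula on a TT. With a counter
or a coefficient recurrence, the binomial weights must be derived and then
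computed by the circuit. Interpolation adds a Vandermonde system. Gauss--Legendre
quadrature has irrational nodes in general, so an exact Boolean algorithm needs a
different rule or a precision analysis. Our index $c$ is also a counter, but its
transitions already carry the correct probabilities. The first part therefore
disappears, and the only combinatorial input is that $c$ of the $\ell$ slots lie
ahead of position $c$. The gain is in the proof, and we do not claim a lower
operation count than these methods.

Lemma~\ref{lem:hard} is proved directly for a separate reason. The reduction in
\cite{itshap} reads Shapley values from the singleton components of order $k$.
For $k\ge2$, however, \eqref{eq:stii} makes those components
$F(\{i\})-F(\varnothing)$. For the conjunction of two features they are $0$, while
the Shapley values are $1/2$. Our reduction uses a component with $|S|=k$ and
confirms the stated result.

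Like the original theorem, ours takes the cores as input. It does not address
whether a given model has a TT form of small rank, or how to find one.

\section{Conclusion}

Building the random ordering in the order in which a TT reads its features turns
each STII component into one explicit matrix product. Both the $\NC^2$ bound and
the TT form of the weight tensor follow from this identity, for all interaction
orders at once.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:insertion}}
\label{app:insertion}

\begin{proof}
For $T\subseteq S^c$, multiplying out the differences shows that
\[
\delta_SF(T)=\bX_1\cdots\bX_n,
\qquad
\bX_i=
\begin{cases}
\bB_i-\bA_i, & i\in S,\\
\bB_i, & i\in T,\\
\bA_i, & \text{otherwise}.
\end{cases}
\]
If $|S|<k$, take $T=\varnothing$. Block row $0$ of $\bC_i$ has $\bX_i$ in
column $0$ and zeros elsewhere, which gives \eqref{eq:insertion}.

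If $|S|=k$, take $T=\pi_S$ and generate $\pi$ as follows. List $S$ in uniformly
random order. At step $i=1,\ldots,n$, do nothing if $i\in S$, and otherwise insert
$i$ into one of the $\ell_i$ slots of the current list, uniformly and
independently. Every ordering of $[n]$ arises from exactly one sequence of
choices, so $\pi$ is uniform.

Let $c_i\in[n]$ be the position of the first member of $S$ after step $i$, so
that $c_0=1$. At a step $i\notin S$, exactly $c_{i-1}$ slots lie ahead of that
member, and later insertions preserve relative order. Hence, given the past,
\[
(c_i,\bX_i)=
\begin{cases}
(c_{i-1}+1,\ \bB_i) & \text{with probability } c_{i-1}/\ell_i,\\
(c_{i-1},\ \bA_i) & \text{with probability } 1-c_{i-1}/\ell_i.
\end{cases}
\]
At a step $i\in S$ we have $(c_i,\bX_i)=(c_{i-1},\bB_i-\bA_i)$. In every case
$\bC_i[c_{i-1},c_i]$ is the probability of the transition times $\bX_i$, and it is
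zero for an impossible transition. Summing over trajectories gives
\[
\mathbb E[\bX_1\cdots\bX_n]
=\sum_{c_1,\ldots,c_n}\bC_1[c_0,c_1]\cdots\bC_n[c_{n-1},c_n]
=\sum_{c=0}^n(\bC_1\cdots\bC_n)[c_0,c].
\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

\begin{proof}
Counting the perfect matchings of a bipartite graph is \#P-hard \cite{valiant}.
Let $G$ be such a graph. We may assume that it has $2m$ vertices, none isolated.
Take one binary feature for each edge and a set $S$ of $k$ further binary
features, $n$ in all. Let $M(\bz)=1$ if $z_i=1$ for all $i\in S$ and the edges
with $z_e=1$ form a perfect matching. Otherwise let $M(\bz)=0$.

This model has a TN of polynomial size. Each $i\in S$ carries the vector $(0,1)$.
Each edge carries the indicator that three binary indices are equal, with one
index free and one joined to each endpoint. A vertex of degree $d$ carries the
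indicator that exactly one of its indices $u_1,\ldots,u_d$ is $1$, written as the
chain $(1,0)\,\bJ^{u_1}\cdots\bJ^{u_d}\,(0,1)^{\top}$ with
$\bJ=\bigl(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\bigr)$.

Let $P$ be the point mass at $(0,\ldots,0)$, a TT of rank one, and let
$\bx=(1,\ldots,1)$. For a set $T$ of edges, $\delta_SF_{\bx}(T)=F_{\bx}(T\cup S)$
is the indicator that $T$ is a perfect matching. Each perfect matching $T$ has $m$
edges, and $\pi_S=T$ exactly when $\pi$ lists $T$ first and a member of $S$ next.
Therefore
\[
I^k_S(F_{\bx})
=\frac{m!\;k\;(n-m-1)!}{n!}\cdot\#\{\text{perfect matchings of }G\}.
\]
The factor is nonzero and computable in polynomial time, so one component
determines the count.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weight}}

\begin{proof}
The entry $\widetilde{\mathcal W}^{(k)}_{S,\tau}$ is $I^k_S$ of the indicator
function of the coalition $\tau$. That function has the form \eqref{eq:tt} with
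scalars $\bA_i=1-\tau_i$ and $\bB_i=\tau_i$. Then $\bC_i$ is an
$(n+1)\times(n+1)$ matrix that depends on $\tau$ only through $\tau_i$. Keep only
row $c_0$ of the first factor and sum the columns of the last. Equation
\eqref{eq:insertion} becomes the required TT.

For the whole tensor, take the block-diagonal sum of the matrices $\bC_i$ over
$S\in\mathcal S_k$. Prepend a core that maps $S$ to the unit row vector selecting
row $c_0$ of the summand for $S$, and again sum the columns of the last factor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
In case (a), put
\[
\bA_i=\sum_{a\in\mathbb D_i}\bP_i(a)\otimes\bM_i(a),
\qquad
\bB_i=\sum_{a\in\mathbb D_i}\bP_i(a)\otimes\bM_i(x_i).
\]
By the rule $(\bP\otimes\bM)(\bP'\otimes\bM')=\bP\bP'\otimes\bM\bM'$, the product
in \eqref{eq:tt} expands to $\sum_{\bz}P(\bz)M(\bx_T,\bz_{T^c})=F_{\bx}(T)$. So in
both cases Theorem~\ref{thm:insertion} expresses $I^k_S(F)$ as a block row sum of
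a product of $n$ matrices of polynomial size.

It remains to clear denominators. Let $q$ be the product of
$\ell_1,\ldots,\ell_n$ and the denominators of all input entries, with
multiplicity. Each entry of $q\bC_i$ is a signed sum of polynomially many integer
products, each obtained from the product defining $q$ by replacing at most three
denominators with the corresponding numerators. The fact in
Section~\ref{sec:notation}, applied to $1\times1$ matrices, therefore gives all
these entries and $q^n$ in $\NC^2$. A second application gives
$(q\bC_1)\cdots(q\bC_n)$. Output the sum of its block row $c_0$, with denominator
$q^n$.

For fixed $k$ there are $O(n^k)$ sets $S$, and we treat them in parallel.
\end{proof}

\end{document}
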